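# How Many Symbols Must an LiGME Regularizer Couple? – Limits of Designated Isolated Minimizers in Underdetermined Estimation

Claude

*Autonomous unpublished manuscript*

**SUMMARY** A regularizer for discrete-valued signals should have an isolated local minimizer at every candidate vector and still leave the least squares cost convex. We ask what this requires of a Linearly involved Generalized Moreau Enhanced (LiGME) regularizer when $N$ symbols are observed through $M<N$ Gaussian measurements. Suppose that the overall convexity condition holds and that the convex part of the regularizer is a sum of $K$ convex functions of at most $r$ variables each, chosen freely after the matrix is known. If $N-M\ge Cr\ln^9(2NK)$, then, with high probability, at least $e^{c(N-M)}$ candidates are not isolated local minimizers and are never the unique solution of the model. For polynomial $K$, this bound on $r$ is tight up to the logarithmic factor: for the binary alphabet and $N-M\le cN$, an explicit LiGME regularizer with $r=O(N-M)$ has isolated local minimizers at all $2^N$ candidates. For the binary alphabet and $r=2$, we find the sharp threshold $N-M=(4+o(1))\ln N/\ln(4/3)$.

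**key words:** LiGME regularizer, designated isolated minimizer, overall convexity, lower bound, overloaded MIMO detection

## 1. Introduction

We study the underdetermined case of the following problem, which includes overloaded multiple-input multiple-output (MIMO) detection.

**Problem 1.** Given a finite alphabet $\mathfrak A\subset\mathbb R$ with at least two letters and $A\in\mathbb R^{M\times N}$ with $k:=N-M\ge1$, estimate $x^\star\in\mathfrak A^N$ from $y=Ax^\star+\varepsilon$.

A standard approach solves
$$
\operatorname*{minimize}_{x\in\mathcal C}\ J_\Theta(x):=\tfrac12\|y-Ax\|_2^2+\mu\Theta(x),\tag{1}
$$
where $\mu>0$ and $\mathcal C\supset\mathfrak A^N$ is closed and convex, and then rounds the solution. Shoji, Yata, Kume and Yamada [1] set a design goal for (1): every point of $\mathfrak A^N$ should be an isolated local minimizer of $\Theta$, and $J_\Theta$ should be convex. Their regularizer is a generalized Moreau enhancement [2], [3] of the sum-of-absolute-values (SOAV) regularizer [4]. They prove the first property when the enhancement matrices are large multiples of the identity [1, Thm. 1]. That choice satisfies the overall convexity condition only if $A$ has full column rank, which Nikolova's earlier binary construction [5] also needs. The experiments in [1] include $M<N$, where the goal was left unproved.

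The SOAV regularizer treats each symbol separately, and this alone rules out the goal when $M<N$ (Example 1). The LiGME framework, however, also admits total variation, group norms and filter banks, all of which may be tuned to $A$. We ask how far such coupling can take the result of [1].

Existing analyses do not answer this question. Box relaxation recovers a *fixed* binary vector from about $N/2$ Gaussian measurements, but it does not recover all of them with one matrix [6], [7]. The lower bounds in [8], [9] concern separable or symmetric convex penalties that do not depend on the realization of $A$. The lower bound in [10] concerns separable penalties for sparse regression with a specially built matrix.

We measure coupling by the *width* $r$, the largest number of variables in one of the $K$ convex terms of the regularizer. For real Gaussian $A$, and under the overall convexity condition, we prove the following.

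1. The goal requires $r\gtrsim k/\ln^9(2NK)$, for every alphabet (Theorem 1). The terms, their supports and their weights may depend on $A$ in any way.
2. For the binary alphabet and $k\le cN$, an explicit LiGME regularizer of width $O(k)$ meets the goal (Theorem 2).
3. For the binary alphabet, width two suffices below $k=4\ln N/\ln(4/3)$ and fails above it, up to a factor $1+o(1)$ (Theorem 3). Hence some logarithmic factor in Theorem 1 is necessary.

**Notation.** For $S\subset\{1,\dots,N\}$, $x_S$ is a subvector and $G_S$ is a submatrix of rows. We write $t_+=\max\{t,0\}$, and $f'(x;d)$ is the one-sided directional derivative. The symbol $g$ denotes a standard normal variable, $\Phi$ its distribution function, and $\gamma$ the standard Gaussian measure. We put $c_0=\sqrt{2/\pi}$. The letters $C,c$ denote positive absolute constants. After an affine change of variable, we assume $\min\mathfrak A=-1$ and $\max\mathfrak A=1$, so that $\mathcal C\supset[-1,1]^N$. For $\mathfrak A=\{\pm1\}$,
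$$
\Theta_{\rm SOAV}(x):=\tfrac12\|x-\mathbf 1\|_1+\tfrac12\|x+\mathbf 1\|_1 .
$$

We call $A$ *Gaussian* if it is a fixed invertible matrix times a matrix of independent standard normal entries. Its kernel is uniformly distributed. We may therefore write $\ker A=\operatorname{ran}G$, where $G\in\mathbb R^{N\times k}$ has independent standard normal entries.

## 2. Preliminary

### 2.1 The LiGME regularizer

Let $\Psi$ be a finite, coercive, convex function on a Euclidean space, and let $\mathfrak L,B$ be linear operators. The LiGME regularizer [2] is
$$
\Psi_B\circ\mathfrak L(x)=\Psi(\mathfrak Lx)-\min_v\Bigl[\Psi(v)+\tfrac12\|B(\mathfrak Lx-v)\|_2^2\Bigr].\tag{2}
$$
We call $\Psi\circ\mathfrak L$ its *convex part*.

**Fact 1** (Overall convexity condition [2, Prop. 1]). The cost $J_{\Psi_B\circ\mathfrak L}$ is convex if
$$
A^\top A-\mu\,\mathfrak L^*B^*B\mathfrak L\succeq O.\tag{3}
$$

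If, in addition, $\Psi$ is prox-friendly (its proximity operators are computable) and the projection onto $\mathcal C$ is computable, the algorithm of [1, Prop. 1] converges to a minimizer whenever one exists.

### 2.2 Width and blocked vectors

**Definition 1.**

(a) $\Theta$ *designates* $x$ if $x$ is a local minimizer of $\Theta$ over $\mathcal C$ and some neighborhood of $x$ contains no other one.

(b) $\Theta:\mathbb R^N\to\mathbb R$ has *type* $(r,K)$, and *width* $r$, if
$$
\Theta(x)=f(x)+\varphi(Ax),\qquad f(x)=\sum_{t=1}^Kf_t(x_{S_t}),\qquad |S_t|\le r,\tag{4}
$$
where each $f_t:\mathbb R^{S_t}\to\mathbb R$ is convex and $\varphi$ is arbitrary.

(c) For such a $\Theta$, a vector $x\in\{\pm1\}^N$ is *blocked* if some $z\in[-1,1]^N\setminus\{x\}$ satisfies $Az=Ax$ and $f(z)\le f(x)$.

**Lemma 1.**

(a) Under (3), an LiGME regularizer whose convex part is the function $f$ in (4) has type $(r,K)$.

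(b) A blocked vector is not designated. It is not the unique solution of (1) for any $y$ or $\mu$.

*Proof.* (a) By (3), $B\mathfrak L$ vanishes on $\ker A$. Hence the minimum in (2) depends only on $Ax$.

(b) On the segment from $x$ to $z$, neither $\Theta$ nor $J_\Theta$ exceeds its value at $x$. If $x$ is a local or global minimizer, so are the nearby points of this segment. ∎

**Example 1** (Width one). Under (3), the regularizer of [1] for a real alphabet has width one. A separable convex $f$ lies, on $[-1,1]^N$, below the affine function that agrees with it at the vertices. Choose $h\in\ker A\setminus\{0\}$ such that this affine function does not increase along $-h$. Then every $x\in\{\pm1\}^N$ with $x_ih_i\ge0$ for all $i$ is blocked.

## 3. The width needed for designated minimizers

### 3.1 A lower bound

The lower bound needs only a restricted isometry property of the kernel.

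**Proposition 1** (Deterministic lower bound). There is an absolute constant $C_0$ with the following property. Put $R=C_0\ln(2NK)$ and $\Delta=10^{-5}R^{-4}$. Suppose that a matrix $G$ satisfies $AG=O$ and
$$
(1+\Delta)I\preceq G_SG_S^\top\preceq(1+3\Delta)I\qquad(1\le|S|\le r).\tag{5}
$$
Then every $\Theta$ of type $(r,K)$ satisfies
$$
\gamma\{u:\operatorname{sgn}(Gu)\text{ is blocked}\}>e^{-R^2}.
$$

*Proof.* See Appendix B. ∎

To see the idea, take $h=Gu$ and $x=\operatorname{sgn}h$. For each term $f_t$, we flip the signs in $S_t$ at random so that their mean displacement is nearly proportional to $-h_{S_t}$ while their distribution is preserved. Jensen's inequality then suggests that $f_t$ does not increase along $-h$ on average. Since $f_t$ is arbitrary, even a very rare exceptional event could dominate this average. We therefore remove the exceptional points, then the points that often move to them, and so on. Hypercontractivity shows that most points survive. This removal resembles the closure step in lower bounds for lift-and-project relaxations, e.g., [12].

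**Theorem 1** (Necessary width). Let $A$ be Gaussian, let $\mathfrak A$ be any alphabet as in Problem 1, and suppose that
$$
N-M\ge Cr\ln^9(2NK).\tag{6}
$$
With probability at least $1-1/N$, every regularizer of type $(r,K)$ has at least $e^{c(N-M)}$ blocked vectors.

*Proof.* See Appendix C. ∎

By merging terms, one can always assume $K\le N^r$. The conclusion therefore holds for any number of terms when $N-M\ge Cr^{10}\ln^9(2N)$.

### 3.2 An LiGME regularizer of nearly minimal width

For the binary alphabet, it suffices to find a convex part that increases along all inward kernel directions.

**Lemma 2** (From kernel directions to designated minimizers). Let $\mathfrak A=\{\pm1\}$ and $D\in\mathbb R^{n\times N}$. Let $F:\mathbb R^n\to\mathbb R$ be convex, coercive and prox-friendly. Suppose that $f=F\circ D$ satisfies
$$
f'(x;-h)>0\quad\text{for all }x\in\{\pm1\}^N,\ h\in\ker A\setminus\{0\}\text{ with }x_ih_i\ge0\ (\forall i).\tag{7}
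$$
For $\Lambda_0,\kappa,b>0$, put $\Lambda=\Lambda_0+\kappa$ and $\sigma=\Lambda_0\Theta_{\rm SOAV}+\kappa\|\cdot\|_1$, and define
$$
\begin{aligned}
\mathfrak Lx&=(Dx,x,x,0),\\
\Psi(w,p,q,v)&=F(w)+\Lambda\|p-\mathbf 1\|_1+\Lambda\|q+\mathbf 1\|_1+\sigma(v-\mathbf 1),\\
B(w,p,q,v)&=b\bigl(A(q+v),\,D(q+v)-w\bigr).
\end{aligned}\tag{8}
$$
Then, for suitable $\Lambda_0,\kappa,b$ and every $\mu\in(0,b^{-2}]$, the following hold.

(a) $\Psi$ is prox-friendly, $\Psi\circ\mathfrak L=f+2\Lambda\Theta_{\rm SOAV}+\text{const}$, and (3) is satisfied.

(b) $\Theta=\Psi_B\circ\mathfrak L$ designates every vector in $\{\pm1\}^N$.

(c) Every $x^\star\in\{\pm1\}^N$ is the unique solution of (1) whenever $\|A^\top\varepsilon\|_\infty<\mu\kappa/2$.

*Proof.* See Appendix D. ∎

**Theorem 2** (Sufficient width). Let $A$ be Gaussian, $\mathfrak A=\{\pm1\}$, and $C(N-M)\le n\le N$. Put $S=\{1,\dots,n\}$, let $Q$ be the orthogonal projection of $\mathbb R^n$ onto $\{h_S:h\in\ker A\}$, and define
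$$
Dx=\bigl(I-\tfrac12Q\bigr)x_S,\qquad F(w)=\sum_{i=1}^n(|w_i|-1)_+^2 .\tag{9}
$$
With probability at least $1-Ce^{-cn}$, the regularizer given by (8) and (9), which has type $(n,N+1)$, has properties (a)–(c) of Lemma 2. One may take an absolute constant $\Lambda_0$, $\kappa=cn/N$, and $b=C\sqrt N(1+\|A^\dagger\|_{\rm op})/\kappa$, where $A^\dagger$ is the pseudoinverse.

*Proof.* See Appendix E. ∎

This regularizer is obtained by linear algebra alone, and its parameters are polynomially bounded in $N$ and $\|A^\dagger\|_{\rm op}$. It meets the goal of [1] even when a small constant fraction of the measurements is missing.

**Remark 1** (Other alphabets). Within the class (4), Theorem 1 is nearly tight for every alphabet if computational cost is ignored. Cover the coordinates by at most $N$ sets $S$ of size $k+1$. For each set, take a unit vector $v$ with $v^\top G_S=0$. Its direction is uniform, so $\langle v,\cdot\rangle$ is almost surely injective on $\mathfrak A^S$. In the spirit of quadratic envelopes [14], let $\Theta$ be the sum over the cover of
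$$
\max_{a\in\mathfrak A^S}\bigl[\kappa\|x_S-a\|_1-\langle v,x_S-a\rangle^2\bigr].
$$
Each summand is a convex function of $x_S$ minus $\langle v,x_S\rangle^2$, and the latter depends only on $Ax$. Thus $\Theta$ has width $k+1$. For small $\kappa$, it vanishes on $\mathfrak A^N$. For large $b$, it satisfies (D.2) and $\Theta+\frac{b^2}2\|A\cdot\|_2^2$ is convex. The end of Appendix D then shows that it designates all of $\mathfrak A^N$.

### 3.3 The sharp threshold for pairwise terms

**Theorem 3** (Width two). Let $A$ be Gaussian, fix $\delta\in(0,1)$, and put $k^*=4\ln N/\ln(4/3)$. The following hold with probability tending to one as $N\to\infty$.

(a) If $N-M\ge(1+\delta)k^*$, then, for any alphabet, every regularizer of width two has a blocked vector.

(b) If $N-M\le(1-\delta)k^*$, there are $\lceil\ln^3N\rceil$ disjoint pairs $\{i,j\}$ whose total variation $f(x)=\sum_{\{i,j\}}|x_i-x_j|$ satisfies (7). Hence, for $\mathfrak A=\{\pm1\}$, an LiGME regularizer of width two designates all vectors under (3).

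*Proof.* See Appendix F. ∎

## 4. An application to overloaded MIMO detection

The channel in [1, Sec. 4] is a fixed invertible matrix times an i.i.d. complex Gaussian matrix. With quadrature amplitude modulation (QAM), its real form is an instance of Problem 1 with $2N$ unknowns.

**Corollary 1.** For this channel with $N$ transmit antennas, $M$ receive antennas and QAM, Theorem 1 holds with other absolute constants.

*Proof.* See Appendix C. ∎

Thus, at any fixed ratio $M/N<1$, a convex part with polynomially many terms can meet the goal under (3) only if some term involves $\Omega(N/\ln^9N)$ symbols. No tuning of the enhancement matrices changes this.

**Remark 2** (Scope). The results concern designation of *every* candidate, rather than the average bit error rate. The constants in Theorems 1 and 2 are large and not optimized. Phase shift keying alphabets that are not products of real alphabets are not covered. The constructions are proved for real channels and, unlike [1, Thm. 1], do not exclude further isolated local minimizers outside $\mathfrak A^N$.

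## 5. Conclusion

For Gaussian matrices and polynomially many terms, the width needed to designate all candidates equals the number $N-M$ of missing measurements, up to a polylogarithmic factor. For binary signals and $N-M\le cN$, an explicit LiGME regularizer attains width $O(N-M)$. Pairwise terms can compensate for asymptotically $4\ln N/\ln(4/3)$ missing measurements in the binary case, and no more. The optimal logarithmic factor and the necessary width for unrestricted $K$ remain open.

## Appendix A: Known facts

**Fact 2** (Gaussian matrices and empirical means). Let $H\in\mathbb R^{n\times p}$, $p\le n$, have independent standard normal entries, and let $t\ge0$.

(a) With probability at least $1-2e^{-t^2/2}$, all singular values of $H$ lie within $\sqrt p+t$ of $\sqrt n$ [15, Cor. 5.35].

(b) If $\omega$ is 1-Lipschitz, then with probability at least $1-e^{-t^2/2}$,
$$
\sup_{\|u\|_2=1}\Bigl|\frac1n\sum_i\omega((Hu)_i)-\mathbb E\omega(g)\Bigr|\le\frac{4\sqrt p+t}{\sqrt n}.
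$$
This combines symmetrization, contraction and Gaussian concentration [16].

(c) The Gram matrix $W$ of two independent standard normal vectors in $\mathbb R^k$, $k\ge2$, satisfies $\mathbb P(4\det W/(\operatorname{tr}W)^2\le v)=v^{(k-1)/2}$ for $v\in[0,1]$ [17, Sec. 10.7].

(d) For $n$ i.i.d. samples and a class of sets of Vapnik–Chervonenkis (VC) dimension $d$, the expected largest deviation of empirical frequencies from probabilities is $O(\sqrt{d/n})$ [18, Sec. 8.3].

**Fact 3** (Hypercontractivity).

(a) Consider independent bits, each taking both values with probability at least $1/3$. Let $\hat\phi(V)$ be the coefficients of a function $\phi$ in the orthonormal basis of products of standardized bits. For $\rho\in[0,1]$,
$$
\sum_V\rho^{2|V|}\hat\phi(V)^2\le\|\phi\|_{1+\rho}^2 .
$$
This follows from [19, Thms. 3.5 and A.2] by tensorization and duality, since each bit has log-Sobolev constant at least $1/(3\ln2)>1/4$.

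(b) If $Y,Z$ are jointly Gaussian vectors with canonical correlations at most $\rho$, then $\|\mathbb E[\phi(Y)\mid Z]\|_q\le\|\phi(Y)\|_{1+\rho^2(q-1)}$ for $q>1$ [20].

## Appendix B: Proof of Proposition 1

Throughout, $C_0$ is sufficiently large and the constants in $O(\cdot)$ are absolute. For $u\sim\gamma$, write $h=Gu$ and $x=x(u)=\operatorname{sgn}h$. Put
$$
\lambda=\frac1{4R},\qquad a=\frac\lambda N,\qquad \ell=\frac\lambda{10},\qquad
\theta(\zeta)=\lambda\min\{(|\zeta|-a)_+,R\}\le\frac14,
$$
and
$$
\psi(\zeta)=\mathbb E\operatorname{sgn}(\zeta+g),\qquad
\chi(\zeta)=\mathbb E\bigl[\operatorname{sgn}(\zeta+g)(1-2\theta(\zeta+g))\bigr],\qquad
\bar\theta(\zeta)=\mathbb E\theta(\zeta+g).
$$
The functions $\psi$ and $\chi$ are odd, 1-Lipschitz and bounded by one. Also, $\bar\theta\ge\lambda/2$ on $[-\ell,\ell]$.

Fix $S$ with $|S|\le r$ and put $\Sigma=G_SG_S^\top-I$, so that $\Delta I\preceq\Sigma\preceq3\Delta I$. Adjoin a vector $m\sim N(0,\Sigma)$, jointly Gaussian with $u$, such that $h_S\sim N(m,I)$ given $m$, and such that $m$ and $u$ are independent given $h_S$. The coordinates of $h_S$ are then independent given $m$. The squared canonical correlations of $(u,m)$ are at most $3\Delta\le1/2$.

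**Claim 1.** There is a coupling $(m,m')$ with $m'\sim N(0,\Sigma)$ and
$$
\mathbb E\bigl|\mathbb E[\psi(m_i')\mid m]-\chi(m_i)\bigr|\le e^{-5R^2}\qquad(i\in S).
$$

*Proof.* We rescale a Brownian motion coordinatewise, a device also used for rounding in [11]. Let $X$ be a Brownian motion with covariance $\Sigma$, and let $m=X(1)$. For $\tau\in[0,1]$, put $v=1+(1-\tau)\Sigma_{ii}$ and
$$
\dot\psi_{i\tau}(\zeta)=\sqrt{\frac2{\pi v}}\,e^{-\zeta^2/(2v)},\qquad
\dot\chi_{i\tau}(\zeta)=\dot\psi_{i\tau}(\zeta)-2\lambda\,\mathbb P\bigl(a<|\zeta+\sqrt v\,g|<a+R\bigr).
$$
These are the derivatives of the conditional expectations of $\psi(m_i)$ and $\chi(m_i)$ given $X_i(\tau)=\zeta$. By Itô's formula and oddness,
$$
\psi(m_i)=\int_0^1\dot\psi_{i\tau}(X_i)\,dX_i,\qquad
\chi(m_i)=\int_0^1\dot\chi_{i\tau}(X_i)\,dX_i.\tag{B.1}
$$

Let $[\cdot]$ denote clipping to $[-\ell,\ell]$. Let $\Gamma=\Gamma(\tau,X,X')$ be diagonal with entries $\dot\chi_{i\tau}([X_i])/\dot\psi_{i\tau}([X_i'])$. On $[-\ell,\ell]$,
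$$
\dot\psi_{i\tau}=c_0+O(\lambda^2),\qquad \dot\chi_{i\tau}=c_0-2\lambda+O(\lambda^2).
$$
Hence $\Gamma=(1-\sqrt{2\pi}\lambda)I+O(\lambda^2)$ in operator norm. Since $\Sigma$ has condition number at most 3, we get $\|\Sigma^{-1/2}\Gamma\Sigma^{1/2}\|_{\rm op}\le1-\lambda$, and so $\Sigma-\Gamma\Sigma\Gamma\succeq\lambda\Delta I$.

With an independent standard Brownian motion $W$, solve
$$
dX'=\Gamma\,dX+(\Sigma-\Gamma\Sigma\Gamma)^{1/2}dW,\qquad X'(0)=0.
$$
The coefficients are bounded and Lipschitz, so a strong solution exists. By Lévy's characterization, $X'$ is a Brownian motion with covariance $\Sigma$. Put $m'=X'(1)$.

By (B.1), applied to $X'$ and $X$, the difference $\psi(m_i')-\chi(m_i)$ equals
$$
\int_0^1\bigl(\dot\psi_{i\tau}(X_i')\Gamma_{ii}-\dot\chi_{i\tau}(X_i)\bigr)dX_i
$$
plus an integral against $W$, which has mean zero given the whole path $X$. The displayed integrand is bounded by 2. It vanishes unless $|X_i|>\ell$ or $|X_i'|>\ell$, which at each time has probability at most $4e^{-\ell^2/(6\Delta)}\le4e^{-10R^2}$. By the Itô isometry, the displayed integral has second moment at most $48\Delta e^{-10R^2}\le e^{-10R^2}$. ∎

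**Claim 2.** There is a sub-Markov kernel $T(u,du')$ with the following properties, for all Borel sets $U$ and all $i\in S$.

(i) $\int T(u,U)\,d\gamma\le\gamma(U)$, and the total mass $|T(u)|$ satisfies $\int(1-|T(u)|)\,d\gamma\le e^{-4R^2}$.

(ii) $T(u,\{u':x_i(u')\ne x_i(u)\})=\theta(h_i)(1+e_i(u))$, where $\int|e_i|\,d\gamma\le e^{-4R^2}$.

(iii) $\int T(u,U)^2\,d\gamma\le\gamma(U)^{1+\lambda/10}$.

*Proof.* Given $u$, draw $m$. Then draw $m'$ from the coupling of Claim 1, independently of $u$ given $m$. The event
$$
\mathcal E=\{\|m\|_\infty\le\ell,\ \|m'\|_\infty\le\ell\}
$$
has $\mathbb P(\mathcal E^c)\le4Ne^{-10R^2}\le e^{-5R^2}$. Outside $\mathcal E$, the move is discarded. On $\mathcal E$, put
$$
\xi_i=\frac{\chi(m_i)-\psi(m_i')}{2\bar\theta(m_i)},\qquad\text{so that }|\xi_i|\le\frac{2\ell}\lambda=\frac15 .
$$
Obtain $x'$ from $x_S$ by flipping the signs independently with probabilities $\pi_i=\theta(h_i)(1+\xi_ix_i)$. Finally, draw $u'$ from the conditional law of $u$ given $(m,x_S)$, evaluated at $(m',x')$. Define $T(u,U)=\mathbb P(\mathcal E,\ u'\in U\mid u)$.

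(i) Given $(m,m')\in\mathcal E$, the $x_i'$ are independent with means $\chi(m_i)-2\xi_i\bar\theta(m_i)=\psi(m_i')$. Hence $u'$ has law $\gamma(\cdot\mid m')$, the conditional law of $u$ given $m$ evaluated at $m'$. Averaging gives (i).

(ii) The identity holds with $e_i=-\mathbb P(\mathcal E^c\mid u)+x_i\mathbb E[1_{\mathcal E}\xi_i\mid u]$. Moreover,
$$
\bigl|\mathbb E[1_{\mathcal E}\xi_i\mid m]\bigr|\le\lambda^{-1}\Bigl(\bigl|\mathbb E[\psi(m_i')\mid m]-\chi(m_i)\bigr|+2\mathbb P(\mathcal E^c\mid m)\Bigr).
$$
Since $m'$ and $u$ are independent given $m$, we get $\int|e_i|\,d\gamma\le(1+3/\lambda)e^{-5R^2}\le e^{-4R^2}$.

(iii) Condition on $(m,m')\in\mathcal E$. The pairs $(h_i,x_i')$ are independent, and $|\mathbb Ex_i'|\le\ell$. Since $0.8\,\theta(h_i)\le\pi_i\le0.3$,
$$
\mathbb E\operatorname{Var}(x_i'\mid h_i)=\mathbb E[4\pi_i(1-\pi_i)]\ge2\bar\theta(m_i)\ge\lambda .
$$
Thus $\operatorname{Var}\mathbb E[x_i'\mid h_i]\le\rho^2\operatorname{Var}x_i'$ with $\rho=1-\lambda/2$.

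Let $\phi(x')=\mathbb P(u'\in U\mid m',x')\in[0,1]$. Conditional expectations of distinct basis products given $h_S$ remain orthogonal. Fact 3(a) therefore gives
$$
\|\mathbb E[\phi\mid h_S]\|_2^2\le\sum_V\rho^{2|V|}\hat\phi(V)^2\le(\mathbb E\phi)^{2/(1+\rho)}\le\gamma(U\mid m')^{1+\lambda/4}.
$$
Now average over $(m,m')$. By Jensen's inequality and Fact 3(b),
$$
\int T(u,U)^2d\gamma\le\mathbb E\,\gamma(U\mid m')^{1+\lambda/4}\le\gamma(U)^{\frac{1+\lambda/4}{1+\lambda/8}}\le\gamma(U)^{1+\lambda/10}.\qquad∎
$$

*Proof of Proposition 1.* Suppose that $x(u)$ is blocked with probability at most $e^{-R^2}$.

**Step 1 (A nearly invariant set).** Put $\eta=\lambda^3/N^2$ and $\beta=e^{-R^2/4}$. Let $T_t$ and $e_{t,i}$ be given by Claim 2 for $S_t$. Let $Z_t(u)=\{i\in S_t:|h_i|\le a\}$. Given $m$, the events $|h_i|\le a$ are independent and have probability at most $a$. Hence
$$
\gamma(|Z_t|\ge j)\le(Na)^j=\lambda^j.\tag{B.2}
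$$

Let $U_0$ consist of the points $u$ for which at least one of the following holds:

- some $h_i$ is zero, $x(u)$ is blocked, or $\|h\|_\infty>R$;
- $|Z_t(u)|>R^2/10$ or $|T_t(u)|<1-\eta$ for some $t$;
- $|e_{t,i}(u)|>\eta$ for some $t$ and $i$.

By Markov's inequality and a union bound,
$$
\gamma(U_0)\le e^{-R^2}+2Ne^{-R^2/3}+K\lambda^{R^2/10}+K(N+1)\eta^{-1}e^{-4R^2}\le\beta .
$$
Define an increasing sequence by
$$
U_{j+1}=V_j\cup(-V_j),\qquad V_j=U_0\cup\bigcup_t\{u:T_t(u,U_j)>\eta\}.
$$
If $\gamma(U_j)\le4\beta$, then Claim 2(iii) gives
$$
\gamma(U_{j+1})\le2\beta+2K\eta^{-2}(4\beta)^{1+\lambda/10}\le4\beta,
$$
because $4K\eta^{-2}(4\beta)^{\lambda/10}\le8KN^4(4R)^6e^{-R/160}\le1$. The complement $\Omega$ of $\bigcup_jU_j$ therefore satisfies
$$
\Omega=-\Omega,\qquad\gamma(\Omega)\ge1-4\beta,\qquad T_t(u,\Omega^c)\le\eta\quad(u\in\Omega,\ t\le K).\tag{B.3}
$$

Put $\alpha=2\lambda a/(1+2\lambda a)$ and $s=\alpha/a\le2\lambda$. We shall prove, for every $t$,
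$$
\int_\Omega\bigl[f_t((x-sh)_{S_t})-f_t(x_{S_t})\bigr]d\gamma\le0.\tag{B.4}
$$
Summing over $t$ then gives a point $u\in\Omega$ with $f(x-sh)\le f(x)$. Since $0<s|h_i|\le1/2$, the vector $x(u)$ is blocked, which contradicts $u\notin U_0$.

Fix $t$, and write $S,T,Z$ for $S_t,T_t,Z_t$. As $\Omega$ is symmetric, affine functions contribute zero to (B.4). Subtracting a supporting affine function, we may assume $f_t\ge0=f_t(0)$. Put $\mathcal I=\int_\Omega f_t(x_S)\,d\gamma$.

**Step 2 (Values at nearly sparse points).** Let $V\subset S$ with $|V|\le R^2/10$. We show that
$$
\|z_V\|_\infty\le1,\quad \|z_{S\setminus V}\|_1\le1\quad\Longrightarrow\quad f_t(z)\le4e^{2|V|+2}\,\mathcal I.\tag{B.5}
$$
Take $v\in\partial f_t(z)$. Form $V'$ by adding to $V$ an index of largest $|v_i|$ outside $V$, if there is one. Then $\langle v,z\rangle\le\|v_{V'}\|_1$. Choose signs $\sigma_i$ with $\sigma_iv_i=|v_i|$, and consider the events
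$$
E_1=\Bigl\{\sum_{i\in S\setminus V'}v_ix_i\ge0\Bigr\},\qquad E_2=\{x_i=\sigma_i\text{ for all }i\in V'\}.
$$
On $E_1\cap E_2$, the subgradient inequality gives $f_t(x_S)\ge f_t(z)$.

By symmetry, $\mathbb P(E_1)\ge1/2$. The two events are independent given $m$, and $\mathbb P(E_2\mid m)=e^{-Y}$ with $Y=-\sum_{i\in V'}\ln\Phi(\sigma_im_i)$. Since $-\ln\Phi$ is convex, $\mathbb E[-\ln\Phi(g)]=1$ and $\Sigma_{ii}\le1$, we have $\mathbb EY\le|V'|$. Jensen's inequality, conditionally on $E_1$, yields
$$
\mathbb P(E_1\cap E_2)=\mathbb E[1_{E_1}e^{-Y}]\ge\tfrac12e^{-2|V|-2}.
$$
At least half of this lower bound remains inside $\Omega$, since $4\beta\le\frac14e^{-R^2/5-2}$. This proves (B.5).

**Step 3 (Proof of (B.4)).** For $u\in\Omega$, move according to $T$, but stay at $u$ if the move is discarded or leaves $\Omega$. Let $p_i$ be the resulting probability of flipping $x_i$, and let $\bar x_i=x_i(1-2p_i)$ be the mean of the new sign. The probability of staying for those two reasons is at most $2\eta$. Jensen's inequality and Claim 2(i) give
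$$
\int_\Omega f_t(\bar x)\,d\gamma\le(1+2\eta)\mathcal I.\tag{B.6}
$$
By Claim 2(ii) and (B.3), $|p_i-\theta(h_i)|\le2\eta$, and $p_i=0$ for $i\in Z(u)$.

Define $z=z(u)$ by $(x-sh)_S=(1-\alpha)\bar x+\alpha z$. Then
$$
x_iz_i=1-\frac{|h_i|}a+\frac{p_i}{\lambda a}.
$$
For $i\in Z(u)$, this lies in $[0,1]$. For $i\notin Z(u)$, it equals $(p_i-\theta(h_i))/(\lambda a)$, so
$$
\|z_{S\setminus Z(u)}\|_1\le\frac{2N\eta}{\lambda a}=2\lambda .
$$
If $Z(u)=\emptyset$, then (B.5) gives $f_t(z)\le2\lambda f_t(z/(2\lambda))\le8e^2\lambda\mathcal I$. Otherwise, apply (B.5) with $V=Z(u)$. By (B.2),
$$
\int_\Omega f_t(z)\,d\gamma\le\Bigl(8e^2\lambda+4e^2\sum_{j\ge1}(e^2\lambda)^j\Bigr)\mathcal I\le\frac{\mathcal I}2 .
$$
Together with (B.6) and convexity, this gives
$$
\int_\Omega f_t((x-sh)_S)\,d\gamma\le\Bigl[(1-\alpha)(1+2\eta)+\frac\alpha2\Bigr]\mathcal I\le\mathcal I,
$$
where the last inequality follows from $2\eta\le\lambda a$. This proves (B.4). ∎

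## Appendix C: Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Apply Fact 2(a) to each $G_S^\top$ with $|S|=r$, taking $t=2\sqrt{r\ln(2N)}$. By a union bound and (6), with probability at least $1-1/(2N)$,
$$
\|G_SG_S^\top/k-I\|_{\rm op}=O\bigl(\sqrt{r\ln(2N)/k}\bigr)\le\Delta/2\qquad(|S|\le r).
$$
Then $\sqrt{(1+2\Delta)/k}\,G$ satisfies (5), and Proposition 1 applies to all regularizers of type $(r,K)$ at once.

Next, let $S$ consist of the first $n=\lceil k/400\rceil$ indices. With probability at least $1-2e^{-ck}\ge1-1/(2N)$, the singular values of $G_S/\sqrt k$ lie in $[0.9,1.1]$. The density of $G_Su/\sqrt k$ is then at most $(11/9)^n$ times that of $N(0,1.1^2I)$. Each sign vector thus has probability at most $(11/18)^n$. The number of blocked vectors is at least $e^{-R^2}(18/11)^n\ge e^{ck}$, by (6). ∎

*Proof of Corollary 1.* The kernel is the range of the real form of $X+jY$, where $X,Y\in\mathbb R^{N\times(N-M)}$ are independent standard normal matrices. For a set $S$ of complex rows,
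$$
\frac{X_S+jY_S}{\sqrt2}=\frac1{\sqrt2}\begin{pmatrix}I&jI\end{pmatrix}\begin{pmatrix}X_S\\Y_S\end{pmatrix}.
$$
The first factor on the right has orthonormal rows. So the singular values of the left side lie between the extreme singular values of a real standard normal matrix with $2|S|$ rows. Any $r$ real rows belong to the real form of at most $r$ complex rows. Both parts of the preceding proof now apply with other constants. ∎

## Appendix D: Proof of Lemma 2

(a) The expression for $\Psi\circ\mathfrak L$ follows from (8). Apart from $F$, the function $\Psi$ is separable and piecewise linear, so it is prox-friendly. Since $B\mathfrak Lx=b(Ax,0)$, condition (3) holds for $\mu\le b^{-2}$.

(b), (c) The function $\sigma$ is $\Lambda$-Lipschitz for the $\ell_1$ norm. Hence the minimum of $\Lambda\|q+\mathbf 1\|_1+\sigma(v-\mathbf 1)$ subject to $q+v=z$ is $\sigma(z)$. Up to a constant, therefore,
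$$
\Theta=f+2\Lambda\Theta_{\rm SOAV}-E,
$$
$$
E(x)=\min_{z,w}\Bigl[F(w)+\sigma(z)+\tfrac{b^2}2\bigl(\|A(x-z)\|_2^2+\|Dz-w\|_2^2\bigr)\Bigr].
$$

For $x\in\{\pm1\}^N$, we have $\Theta_{\rm SOAV}'(x;d)=\sum_i(x_id_i)_+$. By (7), this is positive on the compact set of unit vectors $d\in\ker A$ with $f'(x;d)\le0$. We can thus choose $\Lambda_0$ and then $\kappa$ such that
$$
(f+\Lambda_0\Theta_{\rm SOAV})'(x;d)\ge2\kappa\|d\|_1\qquad(x\in\{\pm1\}^N,\ d\in\ker A).\tag{D.1}
$$
In particular, $(f+\sigma)'(x;d)\ge\kappa\|d\|_1$ on $\ker A$.

Let $\mathcal B(z,w)=(Az,Dz-w)$, and let $\varsigma$ be its smallest positive singular value. Let $L$ bound the norms of the subgradients of $F(w)+\sigma(z)$ at the points $(x,Dx)$, $x\in\{\pm1\}^N$. Put $\kappa'=\kappa/(1+\|D\|_{\rm op})$.

Fix $x\in\{\pm1\}^N$. Write a minimizer in $E(x)$ as $(z,w)=(x,Dx)+\delta_0+\delta_1$, with $\delta_0\in\ker\mathcal B$ and $\delta_1\perp\ker\mathcal B$. Comparison with the point $(x,Dx)$ gives
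$$
0\ge\kappa'\|\delta_0\|_2-L\|\delta_1\|_2+\tfrac12b^2\varsigma^2\|\delta_1\|_2^2 .
$$
Hence
$$
\|\delta_0+\delta_1\|_2\le\Bigl(1+\frac L{\kappa'}\Bigr)\frac{2L}{b^2\varsigma^2}=:\varrho .
$$

Choose $b$ so large that, for all $x\in\{\pm1\}^N$,
$$
\partial\sigma(z)\subset\partial\sigma(x),\qquad D^\top\partial F(w)\subset\partial f(x)+[-\kappa/2,\kappa/2]^N .
$$
The first inclusion holds once $\varrho<1$. The second holds for small $\varrho$ by upper semicontinuity of $\partial F$.

The optimality conditions for $(z,w)$ show that $\bar v:=b^2A^\top A(x-z)$ belongs to $\partial\sigma(z)+D^\top\partial F(w)$. Thus $\langle\bar v,d\rangle\le(f+\sigma)'(x;d)+\frac\kappa2\|d\|_1$ for all $d\in\mathbb R^N$. Using the same $(z,w)$ in $E(x+d)$ gives
$$
E(x+d)\le E(x)+\langle\bar v,d\rangle+\tfrac{b^2}2\|Ad\|_2^2 .
$$
Also,
$$
2\Lambda\Theta_{\rm SOAV}'(x;d)-\sigma'(x;d)\ge\kappa\sum_i\bigl(2(x_id_i)_+-x_id_i\bigr)=\kappa\|d\|_1 .
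$$
Combining these inequalities with the convexity of $f+2\Lambda\Theta_{\rm SOAV}$ yields
$$
\Theta(x+d)\ge\Theta(x)+\tfrac\kappa2\|d\|_1-\tfrac{b^2}2\|Ad\|_2^2\qquad(d\in\mathbb R^N).\tag{D.2}
$$

So $x$ is a local minimizer. Suppose that $x+d$ is also a local minimizer over $\mathcal C$. It then minimizes $\Theta+\frac{b^2}2\|A(\cdot-x-d)\|_2^2$ over $\mathcal C$, because this function is convex by Fact 1. Comparing with its value at $x$ and using (D.2), we obtain $\kappa\|d\|_1\le2b^2\|Ad\|_2^2$. This fails for small $d\ne0$, which proves (b).

Finally, (D.2) gives
$$
J_\Theta(x^\star+d)-J_\Theta(x^\star)\ge\bigl(\mu\kappa/2-\|A^\top\varepsilon\|_\infty\bigr)\|d\|_1,
$$
which proves (c). ∎

## Appendix E: Proof of Theorem 2

We use the observation, familiar from one-bit compressed sensing [13], that projecting $\operatorname{sgn}(G_Su)$ onto $\operatorname{ran}G_S$ nearly recovers the direction of $G_Su$.

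Put $\omega(\zeta)=(c_0|\zeta|/2-2)_+$ and $\omega_0=\mathbb E\omega(g)\in(0,1)$. Let $\tau>0$ be a small absolute constant. By Fact 2(a),(b), with probability at least $1-Ce^{-cn}$, every $h=Gu$ with $\|u\|_2=1$ satisfies
$$
\Bigl|\frac{\|h_S\|_1}n-c_0\Bigr|\le\tau,\qquad
\Bigl|\frac{\|h_S\|_2}{\sqrt n}-1\Bigr|\le\tau,\qquad
\frac1n\sum_{i\in S}\omega(h_i)\ge\omega_0-\tau,\qquad
\|h\|_1\le2N.\tag{E.1}
$$

Fix such an $h$ and any $x\in\{\pm1\}^N$. Put $w=Qx_S$ and $\nu=\Theta_{\rm SOAV}'(x;-h)=\sum_i(-x_ih_i)_+$. Let $\operatorname{st}(\zeta)=\operatorname{sgn}(\zeta)(|\zeta|-1)_+$. Since $Dh=h_S/2$,
$$
f'(x;-h)=-\sum_{i\in S}h_i\operatorname{st}(x_i-w_i/2).\tag{E.2}
$$

**(Case 1: $\nu\ge\tau n$)** We have $|f'(x;-h)|\le\|h_S\|_2\|Dx\|_2\le2n$. With $\Lambda_0=3/\tau$, it follows that $f'(x;-h)+\Lambda_0\nu\ge n$.

**(Case 2: $\nu<\tau n$)** As $w\in\operatorname{ran}G_S$, (E.1) gives
$$
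\|w\|_2^2=\langle x_S,w\rangle\le\|w\|_1\le(c_0+O(\tau))\sqrt n\,\|w\|_2 .
$$
Moreover, $\langle w,h_S\rangle=\langle x_S,h_S\rangle\ge\|h_S\|_1-2\nu\ge(c_0-3\tau)n$. Expanding the square yields $\|w-c_0h_S\|_2^2=O(\tau)n$.

Since $\operatorname{st}$ is 1-Lipschitz, replacing $w$ by $c_0h_S$ changes (E.2) by $O(\sqrt\tau)n$. After this replacement, index $i$ contributes $|h_i|\omega(h_i)$ if $x_ih_i\ge0$, and $c_0h_i^2/2$ otherwise. Both quantities are at least $\omega(h_i)$. Hence
$$
f'(x;-h)\ge(\omega_0-O(\sqrt\tau))n\ge\omega_0n/2 .
$$

The two cases prove (D.1) for $\kappa=cn/N$ with $c\le\omega_0/8$.

It remains to choose $b$. Here $\|D\|_{\rm op}\le1$ and $L=O(\sqrt N)$. The operator $\mathcal B$ has the right inverse $(p,q)\mapsto(A^\dagger p,DA^\dagger p-q)$, so $1/\varsigma\le1+2\|A^\dagger\|_{\rm op}$. The stated $b$ therefore gives $\varrho\le\kappa/4$. This suffices in Appendix D, because $\nabla F$ is 2-Lipschitz. ∎

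## Appendix F: Proof of Theorem 3

Put $\varpi(p,q)=|p-q|$ if $pq>0$, and $\varpi(p,q)=-|p-q|$ otherwise. Suppose that $x\in\{\pm1\}^N$ and $x_ih_i,\,x_jh_j\ge0$. The derivative of $|x_i-x_j|$ along $-h$ is then at least $\varpi(h_i,h_j)$, with equality if $h_ih_j\ne0$.

For $pq\ne0$, we have $\varpi(p,q)=|p-q|-(\operatorname{sgn}p-\operatorname{sgn}q)(p-q)$. Hence a centered Gaussian pair with standard deviations $\sigma_1,\sigma_2>0$ and correlation $\rho$ satisfies
$$
\mathbb E\varpi=c_0\Bigl[\sqrt{\sigma_1^2+\sigma_2^2-2\rho\sigma_1\sigma_2}-(1-\rho)(\sigma_1+\sigma_2)\Bigr].\tag{F.1}
$$

**(a)** For two rows of $G$ with norms $\sigma_1,\sigma_2$ and cosine $\rho$, put $w=2\sigma_1\sigma_2/(\sigma_1^2+\sigma_2^2)\le1$. The statistic in Fact 2(c) equals $w^2(1-\rho^2)$. So all pairs of rows satisfy $w^2(1-\rho^2)\ge3/4$, except with probability
$$
\binom N2(3/4)^{(k-1)/2}\le N^{-2\delta}.
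$$

By squaring, (F.1) is nonpositive exactly when $w(1-\rho+\rho^2)\ge2\rho-\rho^2$. On the above event,
$$
w(1-\rho+\rho^2)\ge\tfrac34w^2\ge\frac9{16(1-\rho^2)}\ge2\rho-\rho^2 .
$$
The last step holds because $(1-\rho^2)(2\rho-\rho^2)=q(2+q)$ with $q=\rho(1-\rho)\in[-2,1/4]$. The same conclusion holds with $\rho$ replaced by $-\rho$.

Now take any $f$ of width two, and regard each term as a function of two variables. The four corner values of $f_t$ are interpolated by a function $\hat f_t$ of the form "affine plus $c_t|z_i\mp z_j|$" with $c_t\ge0$. This function is affine on each of two triangles spanned by corners of the square. By convexity, $f_t\le\hat f_t$ on $[-1,1]^2$.

Put $\hat f=\sum_t\hat f_t$ and $h=Gu$ with $u\sim\gamma$. Since $\mathbb Eh=0$ and (F.1) is nonpositive for all pairs and both signs, $\mathbb E\hat f'(\operatorname{sgn}h;-h)\le0$. Some $h$ without zero entries therefore has a nonpositive derivative. As $\hat f$ is piecewise affine, $x=\operatorname{sgn}h$ satisfies, for small $s>0$,
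$$
f(x-sh)\le\hat f(x-sh)\le\hat f(x)=f(x).
$$
Thus $x$ is blocked.

**(b)** Adding columns to $G$ only enlarges the set of directions in (7). We may therefore assume $k=\lfloor(1-\delta)k^*\rfloor$. Fix $\rho_0\in(1/2,3/4)$ so close to $1/2$ that $(1-\rho_0^2)^{k/2}\ge N^{-2+\delta}$.

For $\sigma_1=\sigma_2$, (F.1) is positive when $1/2<\rho<1$. Hence there are $\tau,c_\delta\in(0,1)$ such that (F.1) is at least $c_\delta\sqrt k$ whenever
$$
\sigma_1,\sigma_2\in\bigl[(1-\tau)\sqrt k,(1+\tau)\sqrt k\bigr],\qquad\rho\in[\rho_0,3/4].
$$
Call a pair of rows *good* if its norms and cosine lie in these ranges.

Form $n=\lceil\ln^3N\rceil$ disjoint groups of $\lfloor N/n\rfloor$ rows. In a given group, at least half of the norms are in range, except with probability $O(n/N)$. The directions of the rows are uniform and independent of the norms. Their cosines are pairwise independent, with density proportional to $(1-\rho^2)^{(k-3)/2}$. Each cosine thus lies in $[\rho_0,3/4]$ with probability at least $N^{-2+\delta-o(1)}$. By Chebyshev's inequality, the group contains a good pair except with probability $N^{-\delta+o(1)}$. So all groups do, with probability tending to one.

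Condition on this event, and select the first good pair $(G_i,G_j)$ in each group. The selected pairs are i.i.d. Their law is invariant under a common rotation, because the selection depends only on Gram matrices. By this invariance and homogeneity, every unit vector $u$ satisfies
$$
\mathbb E\,\varpi(G_iu,G_ju)\ge\frac{c_\delta\sqrt k}{\int\|v\|_2\,d\gamma(v)}\ge c_\delta .
$$

On good pairs, these functions are bounded by $4\sqrt k$. Their superlevel sets are Boolean combinations of a bounded number of half-spaces in $\mathbb R^{2k}$, so they form a class of VC dimension $O(k)$. Apply Fact 2(d) and integrate over the levels. The empirical means over the $n$ selected pairs deviate from their expectations, uniformly in $u$, by $O(k/\sqrt n)=o(1)$ in mean.

With probability tending to one, therefore, $\sum_{\{i,j\}}\varpi(h_i,h_j)>0$ for all nonzero $h\in\operatorname{ran}G$. This implies (7). Lemma 2, with $F=\|\cdot\|_1$ and $D$ the difference operator of the selected pairs, completes the proof. ∎
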